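# Perfect Recall in the Fuzzy Modal Logic of Probabilities, Actions, and Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathsf{EA^{Pr}}$ of Kozhemiachenko and Sedlár has modalities for knowledge and for actions, but does not constrain their interaction. We ask what happens when the agents have perfect recall, and classify all fragments given by a decidable prefix-closed set of permitted nestings of outer modalities. Over perfect-recall frames, finitely branching or arbitrary, such a fragment is decidable exactly when no permitted nesting contains a knowledge operator, later an action, and later the same knowledge operator. In all other cases we determine the degrees of unsolvability. Validity is then not recursively enumerable even with Łukasiewicz connectives only, and with all connectives it is $\Pi^1_1$-complete over arbitrary perfect-recall frames. For one Bayesian agent who reads a noisy sensor once, with no bound on the number of hidden states or signals, satisfiability is undecidable already at modal depth two.

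## 1 Introduction

An agent who plans to run a test or inspect an item has to reason about what she will know afterwards. Such reasoning normally assumes that acting does not make her forget. In this paper, we determine what this assumption costs in a logic whose truth values are probabilities.

**Fuzzy Probabilistic Logics.** Hájek, Godo, and Esteva (1995) treat the probability of an event $\alpha$ as the truth degree of an atom $\mathsf{Pr}(\alpha)$, and combine atoms with fuzzy connectives. Modalities over such atoms express lower and upper probabilities (Corsi et al. 2023; Kozhemiachenko and Sedlár 2025). The logic $\mathsf{EA^{Pr}}$ (Kozhemiachenko and Sedlár 2026) allows knowledge operators $\mathsf K_A$ and action operators $[a]$ both inside and outside the atoms. Its authors study decision procedures over finitely branching frames and propose to look for an axiomatisation. In their frames, the epistemic and action relations are independent of each other.

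**Knowledge and Memory.** The standard link between knowledge and action is *perfect recall*, expressed by $\mathsf K_A[a]\phi\to[a]\mathsf K_A\phi$. The converse implication expresses *no learning* (Halpern and Vardi 1989). Classical logics of one agent's knowledge and actions stay decidable under these principles, even with iteration of actions (Schmidt and Tishkovsky 2008). Since $\mathsf{EA^{Pr}}$ has no iteration, common knowledge, or global premises, one might expect them to be harmless here too. To our knowledge, the question has not been considered.

**Contributions.** We show that perfect recall makes $\mathsf{EA^{Pr}}$ undecidable, and we locate the cause exactly. Call a nesting of modalities *anticipatory* if it contains $\mathsf K_A\dots[a]\dots\mathsf K_A$.

- Formulas without an anticipatory nesting on the outer layer are decidable over perfect-recall frames, finitely branching or arbitrary. They may use all connectives, any agents and actions, and arbitrary modal events.
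- Permitting any one anticipatory nesting and its prefixes makes satisfiability and validity undecidable. We give the exact degrees (Theorem 1). In particular, the logic of perfect recall has no recursive axiomatisation, even with Łukasiewicz connectives only.
- If probabilities are updated by Bayes' rule, the nesting $\mathsf K_A[a]$ and propositional events already make satisfiability undecidable (Theorem 3).

Two positive results complement this. The extreme values of a Łukasiewicz formula over perfect-recall models can be computed to any precision (Theorem 5). With no learning in place of perfect recall, the full language is decidable over finitely branching frames (Theorem 6).

**Plan of the Paper.** Section 2 fixes the semantics, and Section 3 states the classification. Section 4 proves the lower bounds, and Section 5 contains the positive results. Sections 6 and 7 discuss related and future work. The remaining proofs are in the appendix.

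## 2 Language and Semantics

We first recall $\mathsf{EA^{Pr}}$. Below, $p$, $A$, and $a$ range over variables, agents, and actions.

**Definition 1 (Language).** *Event formulas* $\alpha$ and *formulas* $\phi$ are given by

$$\alpha::=p\mid{\sim}\alpha\mid\alpha\wedge\alpha\mid\mathsf K_A\alpha\mid[a]\alpha,$$

$$\phi::=\mathsf{Pr}_A(\alpha)\mid\overline{\tfrac12}\mid\neg\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\mathsf K_A\phi\mid[a]\phi.$$

The formulas $\mathsf{Pr}_A(\alpha)$ are *atoms*. Subformulas and modal depth refer to the outer layer, where atoms are indivisible. A formula is *additive* if it contains neither $\bullet$ nor $\to_\Pi$.

**Definition 2 (Models).** A *frame* $\langle W,\mathsf E,\mathsf R\rangle$ has a nonempty set $W$, equivalence relations $\mathsf E_A$, and binary relations $\mathsf R_a$. It is *finitely branching* if all $\mathsf E_A(w)$ and $\mathsf R_a(w)$ are finite. An *event model* adds a classical valuation, which gives each event formula its usual extension $\|\alpha\|\subseteq W$. A *probabilistic model* further adds finitely additive probability measures $\mu_{w,A}$. Each is defined on an algebra of sets that contains all $\|p\|$ and is closed under the modal operations.

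The value $\phi(w)\in[0,1]$ is defined as follows. The atom $\mathsf{Pr}_A(\alpha)$ has value $\mu_{w,A}(\|\alpha\|)$, and the constant has value $\frac12$. The connectives are

$$\neg x=1-x,\qquad x\to y=\min(1,1-x+y),\qquad x\bullet y=xy,$$

while $x\to_\Pi y$ is $1$ if $x\le y$ and $y/x$ otherwise. Finally, $\mathsf K_A$ and $[a]$ take infima over $\mathsf E_A(w)$ and $\mathsf R_a(w)$, with $\inf\varnothing=1$.

A formula is *satisfiable* over a class of frames if it has value $1$ at some state of some model on such a frame. It is *valid* if it always has value $1$.

**Convention 1.** We use the additive abbreviations $\overline0$, $\overline1$, $\wedge$ (minimum), $\vee$ (maximum), $x\oplus y=\min(1,x+y)$, and $x\odot y=\max(0,x+y-1)$. We write $k\phi$ and $\phi^k$ for $k$-fold $\oplus$ and $\odot$. The duals $\widehat{\mathsf K}_A=\neg\mathsf K_A\neg$ and $\langle a\rangle=\neg[a]\neg$ take suprema. The formula $\triangle\phi:=\neg\phi\to_\Pi\overline0$ has value $1$ if $\phi$ does, and value $0$ otherwise. Thus $\phi$ is valid iff $\neg\triangle\phi$ is unsatisfiable, and satisfiable iff $\neg\triangle\phi$ is not valid. On vectors, $\|\cdot\|$ is the maximum norm.

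**Definition 3 (Interaction).** A frame has

- *perfect recall* if $w\mathsf R_au$ and $u\mathsf E_Au'$ imply that $w\mathsf E_Aw'$ and $w'\mathsf R_au'$ for some $w'$;
- *no learning* if $w\mathsf R_au$ and $w\mathsf E_Aw'$ imply that $w'\mathsf R_au'$ and $u\mathsf E_Au'$ for some $u'$.

Both conditions range over all $A$ and $a$. We denote the two classes by $\mathsf{PR}$ and $\mathsf{NL}$, and their finitely branching parts by $\mathsf{PR_{fb}}$ and $\mathsf{NL_{fb}}$.

A *history* of length $t$ is a sequence $w_0a_1w_1\dots a_tw_t$ with $w_{i-1}\mathsf R_{a_i}w_i$. Perfect recall lets us *pull back* any $w_t'\in\mathsf E_A(w_t)$ along it: there is a history $w'_0a_1\dots a_tw'_t$ with $w_i\mathsf E_Aw_i'$ for all $i$.

It is convenient to separate the two layers. A *valuation model* for $\phi$ is a frame in which each state carries an arbitrary vector of values for the atoms of $\phi$. Event models can be treated as valuation models, with variables as atoms and values in $\{0,1\}$.

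**Lemma 1.** *Suppose that the subformulas of $\phi$ take at most $k$ values in a $\mathsf{PR}$ valuation model $\mathfrak M$. Then every value of $\phi$ in $\mathfrak M$ is also taken in a finite $\mathsf{PR}$ valuation model that uses only vectors from $\mathfrak M$ and whose size is bounded computably in $\phi$ and $k$.*

The next lemma adapts the sample-independent semantics of Kozhemiachenko and Sedlár (2026, Proposition 1).

**Lemma 2.** *From $\phi$ one can compute a rational polytope $P_\phi$ with the following properties.*

1. *At each state of a probabilistic $\mathsf{PR}$ model, the vector of atom values lies in $P_\phi$.*
2. *Every $\mathsf{PR}$ valuation model with vectors in $P_\phi$ can be made into a probabilistic $\mathsf{PR}$ model by adding a disjoint finite part, without changing the values at the old states.*

*If the events of $\phi$ are distinct variables, then $P_\phi$ is the whole cube and the added states can be isolated.*

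## 3 Expressivity

Perfect recall matters most when an agent reasons about her own future knowledge.

**Example 1.** A bidder $A$ can inspect an item by the action $a$. Let $\xi=\mathsf{Pr}_{\mathtt{ob}}(\mathtt{rare})$ be the objective chance that the item is rare. The formula

$$\mathsf K_A\langle a\rangle(\widehat{\mathsf K}_A\xi\to\mathsf K_A\xi)$$

says that she knows that the inspection may close the gap between her upper and lower estimates of $\xi$. By contrast, $[a]\mathsf K_A\xi$ describes her future estimate from the outside, and $\mathsf K_A[a]\mathsf K_B\xi$ is her estimate of a rival's future estimate.

**Definition 4 (Fragments).** A *word* is a finite sequence of modalities $\mathsf K_A$ and $[a]$. The word of an occurrence of a subformula lists the modalities in whose scope it lies, outermost first. For a prefix-closed set $L$ of words, $\phi$ is an *$L$-formula* if the words of all its subformula occurrences lie in $L$. A word is *anticipatory* if it has the form $\sigma_0\mathsf K_A\sigma_1[a]\sigma_2\mathsf K_A\sigma_3$.

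Diamonds count as the corresponding boxes, and modalities inside events do not count. Only the first of the three statements in Example 1 has an anticipatory word. We write $\mathsf R_\sigma$ for the composition of the relations along $\sigma$.

**Theorem 1.** *Let $L$ be a decidable prefix-closed set of words.*

1. *If $L$ has no anticipatory word, then satisfiability and validity of $L$-formulas are decidable over $\mathsf{PR}$ and over $\mathsf{PR_{fb}}$.*
2. *Otherwise, these problems are complete for the following classes.*

| Frames | Additive satisfiability | Additive validity | Full satisfiability | Full validity |
|---|---|---|---|---|
| $\mathsf{PR_{fb}}$ | $\Sigma^0_1$ | $\Pi^0_1$ | $\Sigma^0_1$ | $\Pi^0_1$ |
| $\mathsf{PR}$ | $\Pi^0_1$ | $\Pi^0_1$ | $\Sigma^1_1$ | $\Pi^1_1$ |

Item 1 follows from Theorem 4. Item 2 follows from Theorem 2 and Proposition 1. None of the validity problems in the table is recursively enumerable, so none has a sound and complete recursive axiomatisation.

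## 4 Undecidability

The idea of the reductions is as follows. Each state of the agent's present information cell has an outcome in which its vector of probabilities becomes known. In that outcome, the agent considers possible a state with a related vector. Perfect recall puts a predecessor of this state into the present cell. Hence the vectors in the cell are closed under a relation of our choice.

### 4.1 Successor Systems

**Definition 5.** A *successor system* $\Theta$ consists of modality-free formulas $\theta_0(x)$, $\theta_1(x,y)$, and $\theta_2(x,y)$, read as functions of $x,y\in[0,1]^n$. A set $X\subseteq[0,1]^n$ is *$\eta$-stable* if for every $x\in X$ and $j\in\{1,2\}$ there is $y\in X$ with $\theta_j(x,y)\ge1-\eta$. It is *stable* if it is $0$-stable. A *solution* is a stable set containing a point where $\theta_0=1$.

Let $L$ be prefix-closed and contain an anticipatory word. Then $L$ contains a word $\sigma\mathsf K_A\tau\mathsf K_A$ in which $\tau$ has an action but no $\mathsf K_A$. Fix such a word. Let $\bar\tau$ be the subword of actions of $\tau$. Let $\tilde\tau$ result from $\tau$ by replacing each $[b]$ with $\langle b\rangle$, leaving the epistemic letters unchanged.

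Put $\mathbf x_i=\mathsf{Pr}_A(p_i)$ and $\mathbf y_i=\mathsf{Pr}_A(q_i)$ for $i\le n$. For a word $\rho$, let

$$\mathsf{eq}_\rho(\mathbf x,\mathbf y)=\bigwedge_i\big((\mathbf x_i\to\rho\,\mathbf y_i)\wedge(\neg\mathbf x_i\to\rho\,\neg\mathbf y_i)\big).$$

Its value at $w$ is $1-\sup\{\|\mathbf x(w)-\mathbf y(u)\|:u\in\mathsf R_\rho(w)\}$, where $\sup\varnothing=0$. Define

$$\mathsf{step}=\mathsf{eq}_{\mathsf K_A}(\mathbf x,\mathbf y)\wedge\widehat{\mathsf K}_A\theta_1(\mathbf y,\mathbf x)\wedge\widehat{\mathsf K}_A\theta_2(\mathbf y,\mathbf x),$$

$$\mathsf{st}=\mathsf K_A\big(\mathsf{eq}_\tau(\mathbf x,\mathbf x)\wedge\tilde\tau\,\mathsf{step}\big).$$

Let $\mathsf{st}^\triangle$ be $\mathsf{st}$ with $\triangle\mathsf{step}$ in place of $\mathsf{step}$. For a state $w$, put $X_w=\{\mathbf x(u):u\in\mathsf E_A(w)\}$.

**Lemma 3.**

1. *For each nonempty stable $X$ there is a valuation model on a $\mathsf{PR}\cap\mathsf{NL}$ frame with reflexive relations, finite if $X$ is, in which every state $w$ has $X_w=X$ and $\mathsf{st}(w)=\mathsf{st}^\triangle(w)=1$.*
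2. *Let $\theta_1,\theta_2$ be additive, with at most $\ell$ occurrences of variables each. If $\mathsf{st}(w)>1-\varepsilon$ in a $\mathsf{PR}$ model, then $X_w$ is $(2\ell+1)\varepsilon$-stable.*
3. *Let $\theta_1,\theta_2$ be $\{0,1\}$-valued. If $\mathsf{st}^\triangle(w)=1$ in a $\mathsf{PR}$ model, then $X_w$ is stable.*

*Proof.* (1) Take $W=X\times X$, with $\mathbf x$ and $\mathbf y$ the two projections. Let $\mathsf E_A$ relate pairs with the same second coordinate, and let every $\mathsf R_b$ relate pairs with the same first coordinate. For $B\ne A$, let $\mathsf E_B$ be the identity. Both interaction conditions hold, and $\mathsf{eq}_\tau(\mathbf x,\mathbf x)$ has value $1$ everywhere. From $(x,y)$, the actions of $\tau$ can lead to $(x,x)$. There $\mathsf{step}$ has value $1$, because $X$ is stable.

(2) We may assume $\varepsilon\le1$, as the claim is trivial otherwise. Let $u\in\mathsf E_A(w)$ and $j\in\{1,2\}$. Follow $\tilde\tau$ from $u$, staying put at epistemic letters and choosing suitable successors at diamonds. This gives $v\in\mathsf R_{\bar\tau}(u)$ with $\mathsf{step}(v)>1-\varepsilon$. Hence some $v'\in\mathsf E_A(v)$ has $\theta_j(\mathbf y(v'),\mathbf x(v'))>1-\varepsilon$.

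Pulling back $v'$ gives $u'\in\mathsf E_A(w)$ with $v'\in\mathsf R_{\bar\tau}(u')$. Since $\mathsf R_{\bar\tau}\subseteq\mathsf R_\tau$, each of

$$\|\mathbf x(u)-\mathbf x(v)\|,\qquad\|\mathbf x(v)-\mathbf y(v')\|,\qquad\|\mathbf x(u')-\mathbf x(v')\|$$

is below $\varepsilon$. The function $\theta_j$ is $\ell$-Lipschitz, so $\theta_j(\mathbf x(u),\mathbf x(u'))>1-(2\ell+1)\varepsilon$.

(3) Argue as in (2). The arguments of the diamonds are now two-valued, so the witnesses have value $1$ and the three distances are $0$. ∎

To construct systems, we use the following fact (McNaughton 1951). For each affine function $g$ with integer coefficients, one can compute an additive formula defining $\min(1,\max(0,g))$. Consequently, every positive Boolean combination of non-strict integer linear inequalities can be written as $\theta=1$ with $\theta$ additive.

We also use three results on finite sets $T$ of Wang tiles.

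- Whether $T$ tiles $\mathbb N^2$ is $\Pi^0_1$-complete (Berger 1966).
- Whether $T$ has a doubly periodic tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972).
- Whether $T$ tiles $\mathbb N^2$ with a given tile $t_*$ occurring infinitely often in the bottom row is $\Sigma^1_1$-complete (Harel 1985).

**Lemma 4.** *For additive systems with $\theta_0=\overline1$, having a solution is $\Pi^0_1$-hard, and having a finite solution is $\Sigma^0_1$-hard. For $\{0,1\}$-valued systems built with additive connectives and $\triangle$, having a solution is $\Sigma^1_1$-hard.*

*Proof.* Code a sequence $s_0s_1\dots$ over a finite alphabet $S$ by the vector $\sum_k\frac23\,3^{-k}\mathbf e_{s_k}\in[0,1]^S$, where the $\mathbf e_s$ are the unit vectors. The only coordinate that is at least $\frac23$ is $s_0$. By induction, the code determines the sequence.

Given $T$, work in $[0,1]^T$ and choose additive formulas such that:

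- $\theta_1(x,y)=1$ iff $3x=2\mathbf e_t+y$ and $3y_{t'}\ge2$ for some tiles $t,t'$ such that $t'$ fits to the right of $t$;
- $\theta_2(x,y)=1$ iff $\sum_{\mathrm{top}(t)=\gamma}x_t=\sum_{\mathrm{bottom}(t)=\gamma}y_t$ for every colour $\gamma$.

Given a tiling, the codes of all suffixes of its rows form a solution. This solution is finite if the tiling is doubly periodic.

Conversely, let $X$ be a solution and $x^0\in X$. Choose successive $\theta_1$-successors $x^1,x^2,\dots$ in $X$, with witnessing tiles $t_k,t'_k$. Then $x^k$ is the code of $t_kt_{k+1}\dots$, and therefore $t'_k=t_{k+1}$. So every point of $X$ codes a horizontally correct row, and $X$ contains the codes of all its suffixes.

The condition $\theta_2(x,y)=1$ equates the code of the top colours of one row with the code of the bottom colours of the other. Following $\theta_2$-successors thus gives a tiling. If $X$ is finite, it contains a $\theta_2$-cycle. Each row on that cycle has finitely many suffixes and so is ultimately periodic. Repeating the cycle and deleting enough initial columns gives a doubly periodic tiling.

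For the last claim, add a coordinate $f$. Let $\theta_0$ say that $x_f=1$. Let $\theta_1$ also say that $y_f=x_f$, and that $x_f=1$ implies $x_{t_*}>0$. Using $\triangle$, all three conditions can be expressed by two-valued formulas. In a solution, every suffix of a row with $x_f=1$ contains $t_*$, so the tiling built on that row is recurrent. Conversely, a recurrent tiling gives a solution if we set $f$ to $1$ on suffixes of the bottom row and to $0$ on suffixes of the other rows. ∎

Additive validity needs a different argument. Without $\triangle$, we cannot require a countermodel to satisfy $\mathsf{st}$ exactly, so the encoding must tolerate errors. We use contractions to keep the errors from accumulating.

An instance of Post's correspondence problem is a list of pairs $(u_i,v_i)$ of nonempty strings over $\{1,2\}$. A *match* is a nonempty sequence of indices with $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$. Having a match is $\Sigma^0_1$-complete (Post 1946).

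**Lemma 5.** *From an instance one can compute an additive system with the following properties. If there is a match, then $\theta_0$ is positive at some point of a finite stable set. If there is none, then $\theta_0\le6\eta$ on every $\eta$-stable set.*

*Proof.* Let $b$ be the greatest length of a string in the instance. For a string $u=d_1\dots d_m$, put $\nu(u)=\sum_kd_k4^{-k}$. This map is injective. Let $o=(0,0,1)$ and

$$g_i(s,t,\lambda)=\big(\nu(u_i)+4^{-|u_i|}s,\ \ \nu(v_i)+4^{-|v_i|}t,\ \ 4^{-b}\lambda\big).$$

Each $g_i$ maps $[0,1]^3$ into itself and is $\frac14$-Lipschitz. If $U=u_{i_1}\cdots u_{i_k}$ and $V=v_{i_1}\cdots v_{i_k}$, then

$$g_{i_1}\cdots g_{i_k}(o)=(\nu(U),\nu(V),4^{-bk}).$$

Put $\delta(x,y)=\min_i\min(\|x-g_i(y)\|,\|x-g_i(o)\|)$ and

$$\theta_1=\theta_2=\max(0,1-4^b\delta),\qquad\theta_0(s,t,\lambda)=\max(0,\lambda-|s-t|).$$

These functions are obtained by minima and maxima from truncated integer affine functions, so additive formulas define them. Note that $\theta_1\le1-\delta$.

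For a match $i_1,\dots,i_k$, the points $g_{i_j}\cdots g_{i_k}(o)$ with $1\le j\le k$ form a stable set. At the first of them, $\theta_0=4^{-bk}>0$.

Now suppose there is no match. Let $X$ be $\eta$-stable and $x^0=(s,t,\lambda)\in X$. Choose successively $i_j$ and $x^j\in X\cup\{o\}$ with $\|x^{j-1}-g_{i_j}(x^j)\|\le\eta$, stopping if $x^j=o$. For each $k\ge1$ reached,

$$\|x^0-g_{i_1}\cdots g_{i_k}(x^k)\|\le\eta\,(1+\tfrac14+\tfrac1{16}+\cdots)\le2\eta.$$

If the process never stops, then $\lambda\le2\eta$. If it stops at $k$, then $\nu(U)$ and $\nu(V)$ are distinct multiples of $4^{-bk}$. Hence $|s-t|\ge4^{-bk}-4\eta$, while $\lambda\le4^{-bk}+2\eta$. In both cases $\theta_0(x^0)\le6\eta$. ∎

**Theorem 2.** *If a prefix-closed $L$ contains an anticipatory word, then all lower bounds in the table hold. They also hold when the frames are further required to have no learning.*

*Proof.* For a formula $\chi$, put $\chi^\sigma=\sigma\chi\wedge\neg\sigma\overline0$. If $\chi^\sigma$ has a positive value somewhere, then $\chi$ has at least that value somewhere. In the models of Lemma 3(1), each $\chi$ used below is constant, so $\chi^\sigma$ has the same value as $\chi$. Lemma 2 makes those models probabilistic by adding isolated states, which preserves both interaction conditions. All formulas $\chi^\sigma$ below are $L$-formulas.

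*Satisfiability.* For additive $\Theta$, consider $(\mathsf{st}\wedge\widehat{\mathsf K}_A\theta_0(\mathbf x))^\sigma$. By Lemma 3(1), a solution gives a model, and a finite solution gives a finite model.

Conversely, let the formula be satisfiable over $\mathsf{PR}$. By Lemma 3(2), some $X_w$ is $\eta$-stable for all $\eta>0$ and has $\sup_{X_w}\theta_0=1$. The closure of $X_w$ is compact and the $\theta_j$ are continuous, so this closure is a solution. Over $\mathsf{PR_{fb}}$ it is finite.

For two-valued $\Theta$, Lemma 3(1) and (3) show that $(\mathsf{st}^\triangle\wedge\widehat{\mathsf K}_A\theta_0(\mathbf x))^\sigma$ is satisfiable iff $\Theta$ has a solution. Lemma 4 now gives all the satisfiability bounds. Prefixing $\neg\triangle$ gives the validity bounds for the full language.

*Additive validity.* Take the system from Lemma 5. Put $N=6(2\ell+1)$ and $\chi=\widehat{\mathsf K}_A\theta_0(\mathbf x)\odot\mathsf{st}^N$, so that

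$$\chi(w)=\max\Big(0,\ \sup_{X_w}\theta_0-N\,(1-\mathsf{st}(w))\Big).$$

If there is a match, then $\chi^\sigma$ is positive in a finite $\mathsf{PR}\cap\mathsf{NL}$ model. If there is none, Lemmas 3(2) and 5 give $\sup_{X_w}\theta_0\le N\varepsilon$ for every $\varepsilon>1-\mathsf{st}(w)$. Then $\chi$ vanishes in every $\mathsf{PR}$ model. So, over each of the classes considered, $\neg\chi^\sigma$ is valid iff there is no match. ∎

### 4.2 Bayesian Agents

So far, the measures have been unrelated to the agent's knowledge. We now show that undecidability persists when they come from Bayes' rule. There is one agent, whose index we omit, and one action.

**Definition 6 (Bayesian models).** Take countable sets $\Omega$ of *hidden states* and $S$ of *signals*, a classical valuation on $\Omega$, and a prior $\pi$ with full support. For each $\omega$, take a distribution $\kappa(\cdot\mid\omega)$ on $S$. We say that $\omega$ *can emit* $s$ if $\kappa(s\mid\omega)>0$. These data define a *Bayesian model*.

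- Its states are the elements of $\Omega$ and the pairs $(\omega,s)$ such that $\omega$ can emit $s$.
- The action leads from $\omega$ to the pairs $(\omega,s)$, and preserves the valuation.
- One epistemic class is $\Omega$, and its measure is $\pi$.
- For each signal $s$ that can be emitted, the pairs $(\omega,s)$ form a class, whose measure is proportional to $\pi(\omega)\kappa(s\mid\omega)$.

Bayesian models have perfect recall. In them, $\mathsf{Pr}$ depends on the whole information cell, so it can take the place of the second $\mathsf K$ in an anticipatory word.

**Theorem 3.** *Consider formulas with propositional events whose words are prefixes of $\mathsf K[a]$. For additive formulas, satisfiability is $\Pi^0_1$-hard over Bayesian models and $\Sigma^0_1$-hard over finite Bayesian models. With $\triangle$, it is $\Sigma^1_1$-hard over Bayesian models.*

*Proof.* Let $\Theta$ be a system from Lemma 4, so that $\theta_0$ is two-valued. We use variables $r_c$ and $p_{c,i}$ for $c\in\mathbb Z_5$ and $i\le n$, and let $j$ range over $\{1,2\}$. Note that the set $\{c,c+j\}$ determines $c$ and $j$. Put

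$$\chi_c=\mathsf{Pr}(r_c)^6,\qquad\mathbf p_{c,i}=\mathsf{Pr}(p_{c,i}),\qquad\mathbf z_{c,i}=\langle a\rangle(\chi_c\odot\mathbf p_{c,i}).$$

Let the event $\beta$ say that at most two of the $r_c$ are true. Define

$$\begin{aligned}
\psi_1&=[a]\bigwedge_{c,j}\big((\chi_c\vee\neg\chi_c)\wedge(\chi_c\to6\,\mathsf{Pr}(r_{c+j}))\big),\\
\psi_2&=\bigwedge_{c,i}\big(\mathbf z_{c,i}\to[a](\chi_c\to\mathbf p_{c,i})\big),\\
\psi_3&=\bigvee_{c,j}\big(\langle a\rangle\chi_c\wedge\langle a\rangle\chi_{c+j}\wedge\theta_j(\mathbf z_c,\mathbf z_{c+j})\big),\\
\Psi&=\mathsf{Pr}(\beta)\wedge\mathsf K(\psi_1\wedge\psi_2\wedge\psi_3)\wedge\widehat{\mathsf K}\big(\langle a\rangle\chi_0\wedge\theta_0(\mathbf z_0)\big).
\end{aligned}$$

It suffices to show that $\Psi$ has a (finite) Bayesian model iff $\Theta$ has a (finite) solution.

*From a model to a solution.* Suppose $\Psi$ has value $1$ at some state. That state lies in $\Omega$, since $\psi_3$ requires successors. By $\psi_1$, each $\chi_c$ is $0$ or $1$ after every signal. Say that $s$ has *colour* $c$ if $\chi_c=1$ after $s$. If $\omega$ can emit such an $s$, then $r_c$ is true at $\omega$, because $\omega$ has positive posterior probability. Moreover, $\mathbf z_c(\omega)=\mathbf p_c(s)$ by $\psi_2$.

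Let $X=\{\mathbf p_c(s):c\in\mathbb Z_5,\ s\text{ has colour }c\}$. The last conjunct of $\Psi$ gives a point of $X$ with $\theta_0=1$. To check stability, let $s$ have colour $c$ and fix $j$. By $\psi_1$, some $\omega$ that can emit $s$ satisfies $r_{c+j}$, and it also satisfies $r_c$.

Some disjunct of $\psi_3$, with indices $(c',j')$, has value $1$ at $\omega$. So $\omega$ can emit signals of colours $c'$ and $c'+j'$, and satisfies $r_{c'}$ and $r_{c'+j'}$. Since $\omega$ satisfies $\beta$, we get $(c',j')=(c,j)$. Thus $\mathbf z_{c+j}(\omega)\in X$ is a $\theta_j$-successor of $\mathbf p_c(s)$. If the model is finite, so is $X$.

*From a solution to a model.* Take a solution $X$, a point $x^*\in X$ with $\theta_0(x^*)=1$, and functions $f_j$ choosing $\theta_j$-successors. For strings $u\in\{1,2\}^*$, define $x^u$ by starting from $x^*$ and putting $x^{uj}=f_j(x^u)$. We may assume that $X$ consists of these points. Let

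$$m(x)=\sum_{u\,:\,x^u=x}4^{-|u|},\qquad\text{so that}\qquad\sum_xm(x)=2.$$

The signals are the pairs $(x,c)\in X\times\mathbb Z_5$. For each $x$, $c$, and $j$, take an edge from $(x,c)$ to $(f_j(x),c+j)$ of weight $m(x)/20$. These weights sum to $1$.

A hidden state is an edge, drawn by weight, together with truth values chosen as follows. For each endpoint $(y,c)$, make $r_c$ true, and make each $p_{c,i}$ true independently with probability $y_i$. All other variables are false. Outcomes of probability zero are discarded. The sensor reports either endpoint with probability $\frac12$.

The signal $(x,c)$ has two outgoing edges, each of weight $m(x)/20$. Its incoming edges have total weight

$$\frac1{20}\sum_j\ \sum_{u\,:\,x^{uj}=x}4^{-|u|}\le\frac{4m(x)}{20}.$$

After this signal, each outgoing edge therefore has probability at least $\frac16$. So $\mathsf{Pr}(r_c)=1$, $\mathsf{Pr}(r_{c+j})\ge\frac16$, and $\mathbf p_c=x$. For $c'\ne c$, one of the outgoing edges avoids $c'$, which gives $\mathsf{Pr}(r_{c'})\le\frac56$ and $\chi_{c'}=0$.

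At a hidden state whose edge goes from $(x,c)$ to $(f_j(x),c+j)$, we thus have $\mathbf z_c=x$ and $\mathbf z_{c+j}=f_j(x)$, and the other $\mathbf z_{c'}$ vanish. Hence $\psi_1$, $\psi_2$, and $\psi_3$ have value $1$ throughout $\Omega$, and $\beta$ holds there. An edge leaving $(x^*,0)$ witnesses the last conjunct of $\Psi$. The model is finite if $X$ is. ∎

## 5 Decidable Cases

We return to general probabilistic models. We use the decidability of the first-order theory of the ordered field of reals (Tarski 1951).

### 5.1 Formulas Without Anticipation

**Theorem 4.** *For formulas without anticipatory words, satisfiability and validity are decidable over $\mathsf{PR}$ and over $\mathsf{PR_{fb}}$.*

The proof has two obstacles to overcome. An epistemic witness brings a whole history with it, and the new states may need witnesses of their own. Also, over $\mathsf{PR}$ infima need not be attained. We handle both with a game of bounded length.

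*Proof.* Since $\neg\triangle$ does not change words, it suffices to treat satisfiability. Let $\phi$ have modal depth $d$ and set of subformulas $\Sigma$. A *type* is a map $z:\Sigma\to[0,1]$ whose vector of atom values lies in $P_\phi$, which respects the constant and the propositional connectives, and which satisfies $z(\mathsf K_A\psi)\le z(\psi)$ for all $\mathsf K_A\psi\in\Sigma$.

*The game.* Builder creates nodes. Each node $s$ has a type $z_s$ and a sequence $e(s)$ of agents, called its *trace*. It also has a *past* $s_0a_1\dots a_ts_t$ with $s_t=s$, where the past of each $s_i$ is the corresponding prefix. We call $t$ the *time* of $s$.

Builder starts with a root $r$ of time $0$ and empty trace, and chooses a type with $z_r(\phi)=1$. Nodes issue two kinds of *requests* for formulas in $\Sigma$.

- **(R1)** $(s,[a]\psi)$ is a request if $s$ has time less than $d$ and $z_s([a]\psi)<1$. It is served by one new node $s'$ with trace $e(s)$, whose past is that of $s$ followed by $as'$.
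- **(R2)** $(s,\mathsf K_A\psi)$ is a request if $|e(s)|<d$ and $e(s)$ does not end in $A$. If $s$ has past $s_0a_1\dots a_ts_t$, it is served by a node $s'=s'_t$ with an entirely new past $s'_0a_1\dots a_ts'_t$. All the new nodes have trace $e(s)A$. We call $s'_i$ an *$A$-copy* of $s_i$.

Requests are queued in a fixed order. In each round, the first unserved request $(s,\blacksquare\psi)$ is taken, and Challenger chooses $\varepsilon>0$. Builder creates the required nodes and chooses their types so that:

- **(a)** $z_{s'}(\psi)\le z_s(\blacksquare\psi)+\varepsilon$;
- **(b)** each $A$-copy agrees with its original on all $\mathsf K_A\chi\in\Sigma$;
- **(c)** if a past ends in $u\,b\,u'$, then $z_u([b]\chi)\le z_{u'}(\chi)$ for all $[b]\chi\in\Sigma$.

Builder loses if she cannot move, and wins when no request remains. The *exact game* is the same with $\varepsilon=0$ throughout.

Give each node the rank $(|e(s)|,\text{time of }s)\in\{0,\dots,d\}^2$. A node issues at most $|\Sigma|$ requests. Each creates at most $d+1$ nodes, all of lexicographically greater rank. So the number of rounds has a computable bound.

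The rules are first-order conditions on reals, and the shape of a play depends only on the tests $z_s([a]\psi)<1$. Hence it is decidable whether Builder has a winning strategy in either game. We show that she has one iff $\phi$ is satisfiable over $\mathsf{PR}$, and that she has one in the exact game iff $\phi$ is satisfiable over $\mathsf{PR_{fb}}$.

*From a model to a strategy.* Builder maps nodes to states so that pasts become histories, and uses the actual values as types. For (R1), the value is below $1$, so there is a successor within $\varepsilon$ of the infimum. For (R2), she chooses an $\mathsf E_A$-related state within $\varepsilon$ of the infimum and pulls it back along the history. In a finitely branching model, she can take $\varepsilon=0$.

*From a strategy to a frame.* Fix a winning strategy. In the exact game, let $S$ be the finite set of nodes of the resulting play. In the other game, consider the tree of all plays that follow the strategy and in which Challenger chooses numbers $1/k$. Each move in this tree creates fresh nodes, and $S$ is the set of all of them, including $r$. In both cases, every request is served in $S$ with error at most $1/k$, for every $k$.

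Let $u\mathsf R_au'$ if the past of $u'$ ends in $u\,a\,u'$. Let $\mathsf E_A$ be the equivalence relation generated by $A$-copying. Read the atom values off the types.

All nodes of a past have the same trace. Thus a node whose trace ends in $A$ never gets an $A$-copy, and in particular $A$-copies get none. Moreover, each node is a copy of at most one node. So each $\mathsf E_A$-class consists of one node that is not an $A$-copy, its *centre*, and the $A$-copies of the centre. The pasts of all members of the class have the same actions and are componentwise $\mathsf E_A$-related. Hence the frame has perfect recall.

We need two further observations.

- **(O1)** If $c$ is not a copy, then every node connected to $c$ by epistemic steps has a trace beginning with $e(c)$. Indeed, copying arranges $S$ into a forest, $c$ is the root of its tree, and epistemic steps stay within a tree.
- **(O2)** If $s\in\mathsf R_\sigma(r)$, then the time of $s$ is the number of actions in $\sigma$, $|e(s)|\le|\sigma|$, and $\mathsf K_B$ occurs in $\sigma$ for every $B$ in $e(s)$. Indeed, an action step increases the time by one and preserves the trace. An $\mathsf E_B$-step preserves the time and at most adds or removes a final $B$.

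*Correctness of the types.* We prove by induction on $\chi$ that if an occurrence of $\chi$ in $\phi$ has word $\sigma$ and $s\in\mathsf R_\sigma(r)$, then $\chi(s)=z_s(\chi)$.

Only the case $\chi=\blacksquare\psi$ needs an argument. Here $|\sigma|<d$. By the induction hypothesis, $\chi(s)$ is the infimum of $z_u(\psi)$ over $u\in\mathsf R_\blacksquare(s)$. This is at least $z_s(\chi)$, by (b), (c), and the definition of a type. It remains to prove the reverse inequality.

If $\blacksquare=[a]$, then either $z_s(\chi)=1$, or $(s,\chi)$ is a request by (O2) and (a) applies.

If $\blacksquare=\mathsf K_A$, let $c$ be the centre of the class of $s$. By (a) and (b), it suffices to show that $(c,\chi)$ is a request. We have $|e(c)|\le|e(s)|<d$. Suppose, for a contradiction, that $e(c)$ ends in $A$.

Then $c$ is not a $B$-copy for any $B\neq A$, and as a centre it is not an $A$-copy. It is not $r$ either. So it was created by (R1) and has positive time, as does $s$. By (O2), $\sigma=\sigma'[b]\sigma''$ with $\sigma''$ purely epistemic.

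Take $v\in\mathsf R_{\sigma'}(r)$ and $u\in\mathsf R_b(v)$ with $s\in\mathsf R_{\sigma''}(u)$. By (O1), the trace $e(v)=e(u)$ begins with $e(c)$, and so contains $A$. By (O2), $\mathsf K_A$ occurs in $\sigma'$. Thus the word $\sigma\mathsf K_A$ of the occurrence of $\psi$ is anticipatory, a contradiction.

We conclude that $\phi(r)=1$. Lemma 2 gives a probabilistic $\mathsf{PR}$ model, which is finite in the case of the exact game. ∎

### 5.2 Approximation and No Learning

For additive formulas, undecidability concerns exact values only. Rounding the atoms and applying Lemma 1 gives the following result, which allows arbitrary nesting.

**Theorem 5.** *The supremum and infimum of the values of an additive formula over probabilistic $\mathsf{PR}$ models are attained. They equal the supremum and infimum over finite probabilistic $\mathsf{PR}$ models, and can be computed to any given precision.*

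Together with two model constructions, this completes the classification.

**Proposition 1.** *The upper bounds in the table hold without any restriction on words.*

Finally, the direction of the interaction matters. No learning propagates witnesses forward in time, so they never return to an earlier cell.

**Theorem 6.** *Satisfiability and validity for the full language are decidable over $\mathsf{NL_{fb}}$.*

## 6 Related Work

The language, the models, and the separation of the layers come from Kozhemiachenko and Sedlár (2025; 2026). Our proofs do not use their complexity results. Our non-axiomatisability result concerns perfect recall, and does not apply to their logic without interaction.

On the classical side, Schmidt and Tishkovsky (2008) prove completeness and decidability for dynamic logics with commuting doxastic modalities. The product $\mathbf K\times\mathbf{S5}$ is decidable as well (Marx 1999). Lemma 1 is a routine variant of the finite model constructions in this area. Theorem 2 shows that decidability is lost for Łukasiewicz truth values.

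The closest classical undecidability result is due to Hampson, Kikot, and Kurucz (2016), who add a diagonal constant to $\mathbf K\times\mathbf{S5}$. In the models of Lemma 3(1), our formula $\mathsf{eq}_{\mathsf K_A}(\mathbf x,\mathbf y)$ also marks a diagonal. Their diagonal, however, is a primitive that expresses identity of coordinates. Our reductions only compare truth values, and their soundness needs only one of the two commutation conditions.

Fuzzy description and modal logics are known to be undecidable with global premises (Baader and Peñaloza 2011; Cerami and Straccia 2013; Vidal 2022), and for local consequence over transitive frames (Vidal 2021). We borrow from these works the idea of coding Post's problem in truth values. Their reductions use premises of value exactly $1$, whereas Lemma 5 has to work without premises. Representing a shift by a piecewise affine map, as in Lemma 4, is also standard (Koiran, Cosnard, and Garzon 1994).

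Van der Meyden and Patra (2015) prove undecidability of probabilistic epistemic *model checking* under perfect recall. They use temporal operators with an unbounded horizon, while Theorem 3 concerns satisfiability and a single observation. The construction in that theorem is related to the study of feasible joint posteriors by Arieli et al. (2021). They ask whether a given distribution of posteriors can arise, whereas we prescribe only relations between the posteriors that a hidden state can produce.

## 7 Conclusion and Future Work

We classified the fragments of $\mathsf{EA^{Pr}}$ with perfect recall according to their outer modal nestings. The only obstruction to decidability is an agent's knowledge about her own knowledge after an action. Any single nesting of this kind already gives the degrees of unsolvability of the whole logic.

Several questions remain. We have not determined the complexity of the decidable fragments. For Bayesian models we have only lower bounds, and a classification for several agents and repeated observations would be of interest. Finally, Theorem 6 assumes finite branching, and we do not know whether the full language is decidable over all frames with no learning.

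## A Proofs of Section 2

Throughout the appendices, $\Sigma$ is the set of subformulas of $\phi$ and $d$ is its modal depth. When constructing valuation models, we consider only the agents and actions of the modalities of $\phi$. Other agents get the identity relation, and other actions the empty relation.

*Proof of Lemma 1.* Let $o_A(w)$ be the vector of values at $w$ of the formulas $\mathsf K_A\psi\in\Sigma$. The *$A$-view* of a history $w_0a_1\dots a_tw_t$ is $o_A(w_0)a_1\dots a_to_A(w_t)$. We consider only histories of length at most $d$, so the number of views is computably bounded. All nonempty infima are attained, because there are finitely many values.

For each $A$-view that occurs and each $\mathsf K_A\psi\in\Sigma$, choose a history with this view at whose last state $\psi$ and $\mathsf K_A\psi$ have equal values. To find one, take any history with this view, minimise $\psi$ over the class of its last state, and pull the minimiser back.

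Fix a state $w$. Let $H$ consist of the history $w$ of length $0$, the chosen histories, and their prefixes. Close $H$ under the following rule. If $h\in H$ has length less than $d$, $[a]\psi\in\Sigma$, and the last state of $h$ has an $a$-successor, add $hau$ for one fixed successor $u$ minimising $\psi$. The result is prefix-closed and has computably bounded size.

On $H$, let $\mathsf E_A$ be equality of $A$-views, and let $\mathsf R_a$ be extension by one $a$-step. Give each history the vector of its last state. Perfect recall holds because equal views have equal prefixes.

By induction, a formula in $\Sigma$ of depth $j$ has the same value at $h$ as at the last state of $h$, whenever $h$ has length at most $d-j$. For $[a]\psi$, this follows from the closure rule. For $\mathsf K_A\psi$, the last states of all histories with the same view agree on $\mathsf K_A\psi$. At each of them $\psi$ has at least this value, and the chosen history gives equality. Apply this to $\phi$ and the history $w$. ∎

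*Proof of Lemma 2.* Let the atoms be $\mathsf{Pr}_{A_i}(\alpha_i)$ for $i\le n$. Let $T\subseteq\{0,1\}^n$ be the set of truth-value vectors of $(\alpha_1,\dots,\alpha_n)$ at states of $\mathsf{PR}$ event models. Apply Lemma 1 with $k=2$ to conjunctions of the $\alpha_i$ and their negations. It shows that $T$ is computable and that each of its members is realised in a finite $\mathsf{PR}$ event model.

Let $P_\phi$ consist of those $z$ such that, for each agent $A$, some point of the convex hull of $T$ agrees with $z$ on all coordinates $i$ with $A_i=A$. This is a product of projections of that hull, hence a computable rational polytope. Item 1 follows from finite additivity.

For item 2, add disjointly one finite event model for each member of $T$, with a designated state realising it. At an old state $w$, let $\mu_{w,A}$ be the appropriate convex combination of point masses at the designated states. All sets are measurable. The classical valuation on the old states and the measures at the new states are arbitrary. If the events are distinct variables, then $T=\{0,1\}^n$ and isolated states suffice. ∎

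## B Proofs of Section 5

*Proof of Theorem 5.* By Lemma 2, we may use valuation models with vectors in $P_\phi$. Let $\phi$ have $\ell$ occurrences of atoms. Changing all vectors by at most $\delta$ changes the value of $\phi$ by at most $\ell\delta$.

Given a rational $\delta>0$, compute a finite rational $\delta$-net $D\subseteq P_\phi$. Let $q$ be an even common denominator of its coordinates. In a model with vectors in $D$, all subformulas have values in $\{0,\frac1q,\dots,1\}$. By Lemma 1, the values of $\phi$ in such $\mathsf{PR}$ models can be computed by inspecting finitely many finite models. Every value of $\phi$ over $\mathsf{PR}$ is within $\ell\delta$ of one of these. This proves everything except attainment.

For attainment, we use the standard ultraproduct argument (Chang and Keisler 1966). Take pointed models in which the values of $\phi$ tend to the supremum. A nonprincipal ultraproduct of their frames is in $\mathsf{PR}$, since this class is first-order definable. Give the state $[(u_k)_k]$ the ultralimit of the vectors of the $u_k$. This lies in $P_\phi$ by compactness.

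By induction, each $\psi\in\Sigma$ has at $[(u_k)_k]$ the ultralimit of the values $\psi(u_k)$. The connectives are continuous. For a modality, the induction hypothesis gives one inequality, and successors of $u_k$ within $1/k$ of the infimum give the other. If almost all $u_k$ have no successor, both sides are $1$. So the supremum is attained. For the infimum, apply this to $\neg\phi$. ∎

*Proof of Proposition 1.* *Additive formulas over $\mathsf{PR}$.* By Theorem 5, satisfiability and validity each say that a real computable from $\phi$ equals $1$. This is a $\Pi^0_1$ condition.

*All formulas over $\mathsf{PR_{fb}}$.* We show that every value $\phi(w)$ in a finitely branching $\mathsf{PR}$ valuation model occurs in a finite one. Let $H$ be the finite set of histories of length at most $d$ that start within $d$ epistemic steps of $w$. Relate two histories by $\mathsf E_A$ if they have the same actions and are componentwise $\mathsf E_A$-related. Define $\mathsf R_a$ and the vectors as in Lemma 1. This frame has perfect recall.

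Suppose that $h$ has length at most $d-j$ and starts within $d-j$ epistemic steps of $w$. By induction, each formula in $\Sigma$ of depth $j$ has the same value at $h$ as at its last state. The step for $\mathsf K_A$ uses pulling back.

So satisfiability and non-validity are witnessed on finite frames. On each finite frame they are decidable, by Lemma 2 and Tarski's theorem. Both are therefore $\Sigma^0_1$.

*All formulas over $\mathsf{PR}$.* Start from a state satisfying $\phi$. Close it under a choice of witnesses for perfect recall, and of witnesses within $1/k$ for each nonempty modal infimum and each $k$. This gives a countable $\mathsf{PR}$ valuation submodel with the same values.

Hence $\phi$ is satisfiable iff there exist a frame on a subset of $\mathbb N$ and a table of real values for $\Sigma$ that satisfy perfect recall and the semantic clauses, have atom vectors in $P_\phi$, and give $\phi$ the value $1$ somewhere. These conditions are arithmetical in the frame and the table. So satisfiability is $\Sigma^1_1$, and validity is $\Pi^1_1$. ∎

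*Proof of Theorem 6.* Let $\mathfrak M$ be a valuation model on an $\mathsf{NL_{fb}}$ frame, with a state $w$. We construct an $\mathsf{NL}$ valuation model of computably bounded size that uses only vectors of $\mathfrak M$ and in which $\phi$ takes the value $\phi(w)$.

This suffices. Applied to event formulas, the construction gives the analogue of Lemma 2 for $\mathsf{NL_{fb}}$, with the same proof. Applied to $\phi$, it leaves finitely many finite frames to be checked by Tarski's theorem.

The new model is a union of finite trees whose edges are labelled by agents, and $\mathsf E_A$ is generated by the $A$-edges. It comes with a map $g$ to $\mathfrak M$ that preserves all relations and determines the vectors.

To *saturate* a tree, give level $0$ to its nodes and do the following for $l=0,\dots,d-1$. For each node $s$ of level $l$ and each $\mathsf K_A\psi\in\Sigma$, attach to $s$ by an $A$-edge a new node of level $l+1$. Map it to a minimiser of $\psi$ in $\mathsf E_A(g(s))$. Omit this step if $l>0$ and $s$ was itself attached by an $A$-edge. Afterwards, levels within an $\mathsf E_A$-class differ by at most one. The class of each node of level less than $d$ contains all the required minimisers.

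At stage $0$, saturate a single node mapped to $w$. At stage $t+1\le d$, consider each node $s$ of stage $t$ and each $[a]\psi\in\Sigma$ with $\mathsf R_a(g(s))\ne\varnothing$. Make a fresh copy of the tree containing $s$, and join each node to its copy by $\mathsf R_a$. Map the copy of $s$ to a minimiser of $\psi$ in $\mathsf R_a(g(s))$. No learning in $\mathfrak M$ lets us extend $g$ edge by edge to the whole copy. Then saturate the copy.

The resulting model has computably bounded size. It has no learning, because whole trees are copied. By induction, a formula in $\Sigma$ of depth $j$ has equal values at $s$ and $g(s)$ whenever the stage and the level of $s$ are both at most $d-j$. For modalities, preservation of relations gives one inequality and the minimisers give the other. In particular, $\phi$ has the value $\phi(w)$ at the initial node. ∎
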